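# The Sharp Asymptotic Error of 1-Stage Sampling for Guessing Axis Parallel Rectangles

Claude

*Autonomous unpublished manuscript*

Keywords: Rectangle, Learning, Guessing, Dispersion

**Abstract.** An unknown axis parallel rectangle in $[0,1]^2$ is to be guessed deterministically from $m$ sample points fixed in advance. We show that the least possible worst error is $(2+4/\sqrt5+o(1))/m$, and we attain this constant by an explicit algorithm whose guess is a rectangle. In every fixed dimension $d\ge2$, when the guess may be any measurable set, the least possible worst error is asymptotic to $d$ times the minimal dispersion of $m$ points.

## 1. Introduction

This paper answers the following question.

"With $m$ sample points chosen in advance, exactly how small can the error in guessing a rectangle be made, as $m$ grows?"

In the language of learning theory, this concerns "1-stage" (non-adaptive) learning with membership queries. See VALIANT (1984) for the background, and BLUMER *et al.* (1989) for learning rectangles from random examples. OHTSUKI *et al.* (2000) obtained the worst error $O(1/m^{2/3})$ in the model below. They asked for a sharper estimate and for an extension to higher dimensions.

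We first fix the model. Let $d\ge2$, and let $\mathscr P_d$ be the set of closed, possibly degenerate, axis parallel rectangles in $[0,1]^d$. All rectangles in this paper are axis parallel, $|\cdot|$ denotes volume, and logarithms are natural.

An algorithm $\mathscr A$ fixes a set $S\subset[0,1]^d$ of at most $m$ sample points. It is told which of them are "positive", that is, lie in the unknown $c\in\mathscr P_d$. It then outputs a measurable set $\mathscr A(c,m)$, the "hypothesis". All algorithms are deterministic.

**Definition 1**

$$e_{\mathscr A}(m)=\sup_{c\in\mathscr P_d}|c\,\triangle\,\mathscr A(c,m)|,\qquad e_d(m)=\inf_{\mathscr A}e_{\mathscr A}(m).$$

□ (*Definition 1*)

Thus $e_2(m)$ is the inevitable error $e_{\mathscr P}(m)$ of OHTSUKI *et al.* (2000). The best earlier estimates for it that we know come from the study of empty rectangles.

**Definition 2**

*A rectangle is "empty" if its interior contains no point of $S$. The dispersion $\operatorname{disp}(S)$ is the largest volume of an empty member of $\mathscr P_d$. Put*

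$$D_d(m)=\inf_{\#S\le m}\operatorname{disp}(S),\qquad \ell_d=\lim_{m\to\infty}mD_d(m).$$

□ (*Definition 2*)

Clearly $D_d(m)\ge1/(m+1)$, and ROTE and TICHY (1996) showed that $D_d(m)=O(1/m)$ for fixed $d$. BUKH and CHAO (2022) proved that the limit $\ell_d$ exists, that $\ell_d\ge2d/\mathrm e$, and that $\ell_2\ge1.50476$. WENGIEL (2026) proved $\ell_d\le(2+o(1))d\log d$. KRITZINGER and WIART (2021) proved $\ell_2\le1+2/\sqrt5$ and conjectured equality.

As an example, consider the algorithm $\mathscr A_0$ that outputs the smallest rectangle containing the positive points. This is the rule used by BLUMER *et al.* (1989) and OHTSUKI *et al.* (2000). The part of $c$ that it misses is covered by $2d$ empty rectangles. On the other hand, no algorithm can distinguish two rectangles that both miss $S$. Hence

$$\tfrac12D_d(m)\le e_d(m)\le2d\,D_d(m).$$

The order $1/m$ is therefore a consequence of known results. In the plane these bounds leave the constant between $0.75$ and $7.58$. For large $d$ they leave it between the orders $d$ and $d^2\log d$.

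We prove

$$\lim_{m\to\infty}m\,e_2(m)=2+\frac4{\sqrt5}=3.7888\ldots,\qquad \lim_{m\to\infty}m\,e_d(m)=d\,\ell_d\quad(d\ge2).$$

In particular, the constant in dimension $d$ lies between $2d^2/\mathrm e$ and $(2+o(1))d^2\log d$. The main point of the lower bound is that, for every large sample set, some rectangle has a large gap in the sample along all $2d$ of its faces at once.

Section 2 gives the planar algorithm. Section 3 treats all dimensions, and Section 4 proves that the planar algorithm is asymptotically optimal.

## 2. A Sampling Method for Guessing Rectangles in $[0,1]^2$

Let $\varphi=(1+\sqrt5)/2$. Our sample points come from the golden ratio lattice. Its empty rectangles are known (LACHMANN and WIART, 2021; see also DUMITRESCU and TKADLEC, 2021), and we rederive the facts about them that we use.

The algorithm enlarges the smallest rectangle containing the positive points by a fixed amount of area. Dilating the hull of observed points is a familiar device for random samples (RIPLEY and RASSON, 1977). Here we need a worst case guarantee.

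**Theorem 1** *For every $m\ge1$ there is an explicit algorithm $\mathscr A_1$ for guessing $\mathscr P_2$, whose hypothesis is always in $\mathscr P_2$, such that*

$$e_{\mathscr A_1}(m)\le\frac{2+4/\sqrt5}{m+1}.$$

\<Proof\>

Stretch the square to $X=[0,\sqrt5(m+1)]\times[0,1]$. Since $\varphi^3=2+\sqrt5$, it suffices to achieve error at most $2\varphi^3$ in $X$. Let

$$\Lambda=\{(i+j\varphi,\ i-j/\varphi);\ i,j\in\mathbb Z\}.$$

The algorithm samples the points of $\Lambda$ in the interior of $X$. These are the $m$ points $(j\sqrt5+y_j,\,y_j)$, $1\le j\le m$, where $y_j$ is the fractional part of $-j/\varphi$.

If at most one sample point is positive, $\mathscr A_1$ outputs a rectangle of area zero. Otherwise let $R$ be the smallest rectangle containing the positive points. The algorithm dilates $R$ about its center to a rectangle $h$ with

$$|h|=|R|+2\varphi^3,$$

and outputs $h\cap X$.

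We first collect properties of $\Lambda$. In this proof, "empty" refers to all of $\Lambda$.

The product of the coordinates of a nonzero lattice point is the nonzero integer $i^2+ij-j^2$. In particular $|R|>0$ above. The lattice is invariant under negation, under exchange of the coordinates, and under $M(x,y)=(\varphi x,-y/\varphi)$. Since $\varphi$ is irrational, every horizontal strip of positive height contains lattice points arbitrarily far in both directions.

(a) *If distinct $p,p'\in\Lambda$ are opposite corners of an empty rectangle, then $p'-p=\pm M^k(1,1)$ for some $k\in\mathbb Z$.*

By a translation and a map $\pm M^k$, assume that $p=0$ and $p'=(x,y)$, with $1<x\le\varphi^2$ and $y>0$. Then $y\le1$, since otherwise $(1,1)$ is inside the rectangle. Thus $0<x-y=j\sqrt5<\varphi^2$. This forces $j=1$ and then $i=1$, so $p'=M^2(1,1)$.

(b) *Let $p,p'$ be as in (a), at horizontal distance $t$. There are lattice points $T$ above both and $B$ below both, at vertical distance $\varphi^3/t$ from each other. Their abscissas lie strictly between those of $p$ and $p'$, within $t/\varphi$ of each.*

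For the pair $0,(1,1)$, take $(\varphi^{-2},\varphi^2)$ and $(\varphi^{-1},-\varphi)$. The general case follows from (a).

(c) *Every empty rectangle has area at most $\varphi^3$.*

Given one of positive area, widen it until each vertical side has a lattice point in its relative interior, and apply (b).

If at most one sample point is positive, $c$ is the union of at most two empty rectangles, and (c) gives the required error. From now on assume that at least two are positive. Let $R$ have width $w$ and height $g$. We need the following refinement of (c).

(∗) *If $c$ extends beyond the left side of $R$ by $t'$, then $t'g\,(1+t'/(\varphi w))\le\varphi^3$.*

Let $p$ be the rightmost lattice point strictly to the left of $R$ whose ordinate lies in the closed vertical range of $R$. Let $t$ be its distance from $R$. Then $t'\le t$, since otherwise $p$ would be a positive sample point outside $R$.

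Apply (b) to $p$ and the lattice point on the left side of $R$. By the choice of $p$, the point $T$ is strictly higher than the top of $R$, and $B$ is strictly lower than its bottom. Let $P$ and $P'$ be the lattice points on the top and bottom sides of $R$, and write

$$P-T=(\xi_1,-\eta_1),\qquad P'-B=(\xi_2,\eta_2).$$

Here $0<\xi_i\le\xi:=w+t/\varphi$, $\eta_i>0$, and $\eta_1+\eta_2=\varphi^3/t-g$.

Both $\xi_i\eta_i$ are positive integers. If one of them is at least $2$, then $\xi(\eta_1+\eta_2)\ge3>\varphi^2$.

If both equal $1$, each vector spans an empty rectangle with the origin, because an interior lattice point would have $0<|xy|<1$. By (a) and the signs of the second coordinates, $\xi_1$ is an odd power of $\varphi$ and $\xi_2$ is an even power. One of them is therefore at most $\xi/\varphi$, and $\xi(\eta_1+\eta_2)\ge1+\varphi=\varphi^2$.

In either case $\varphi^3/t-g\ge\varphi^3/(\varphi w+t)$. Rearranging and using $t'\le t$ proves (∗). By the symmetries of $\Lambda$, the corresponding statement holds for all four sides.

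Now rescale the axes so that $R=[0,1]^2$, and put $\delta=\varphi^3/(wg)$. Then

$$h=[-a/2,\,1+a/2]^2,\quad 2a+a^2=2\delta,\qquad c=[-u_1,1+u_2]\times[-v_1,1+v_2].$$

Put $u=\max u_i$, $U=u_1+u_2$ and $\bar U=\sum_i\min(u_i,a/2)$. Define $v,V,\bar V$ likewise.

By (∗), $u+u^2/2\le\delta$, so $u\le a$. Similarly $v\le a$. Hence $\bar U\ge U/2$ and $\bar V\ge V/2$. The part of $c$ beyond any one side of $R$ is empty, so (c) gives

$$u(1+v)\le\delta,\qquad v(1+u)\le\delta.\tag{1}$$

Since $|c\cap h|=(1+\bar U)(1+\bar V)$, we have

$$|c\triangle h|-2\delta=(U-2\bar U)+(V-2\bar V)+(UV-2\bar U\bar V).\tag{2}$$

(Case 1) [$u\le a/2$ or $v\le a/2$]

Then $\bar U=U$ or $\bar V=V$, and all three terms on the right of (2) are nonpositive.

(Case 2) [$u,v>a/2$]

Then $\bar U\ge aU/(2u)$ and $\bar V\ge aV/(2v)$. Using $u,v\le a$, $U\le2u$ and $V\le2v$, we bound (2) by

$$UV\left(1-\frac{a-u}{uV}-\frac{a-v}{vU}-\frac{a^2}{2uv}\right)\le\frac{UV}{2uv}\,(u+v+2uv-2\delta).$$

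This is nonpositive by (1).

Thus $|c\triangle h|\le2\delta$, which is $2\varphi^3$ in the scale of $X$. Intersecting $h$ with $X$ does not increase the error. □

## 3. The Inevitable Error for Guessing Rectangles in $[0,1]^d$

We first show that the guarantee $2d\operatorname{disp}(S)$ of $\mathscr A_0$ can be halved for every sample set.

**Theorem 2** *Let $d\ge2$ and let $S\subset[0,1]^d$ be finite. There is an algorithm with sample set $S$ whose worst error is at most $d\operatorname{disp}(S)$. Its hypothesis is a union of at most $d$ rectangles. Hence $e_d(m)\le d\,D_d(m)$ for all $m$.*

\<Proof\>

Let $R$ be the smallest rectangle containing the positive points. If there are no such points, or if $|R|=0$, then $c$ is a union of at most two empty rectangles. In that case output the empty set.

Otherwise put $\delta=\operatorname{disp}(S)/|R|$ and rescale so that $R=[0,1]^d$. Let $z=2\delta$, and define $x>1$, $Y$ and $\alpha$ by

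$$(x-1)x^{d-1}=z,\qquad Y=x^{d-1},\qquad \alpha=\frac{x-1}4=\frac{\delta}{2Y}.$$

For each $i$, lengthen $R$ by $\alpha$ at both ends of its $i$th side, leaving the other sides unchanged. The hypothesis $h$ is the union of these $d$ rectangles.

Write $c=\prod_i[-u_i^-,1+u_i^+]$, and put

$$x_i=1+u_i^-+u_i^+,\qquad V=\prod_ix_i,\qquad s_i=V(1-1/x_i).$$

The part of $c$ beyond each face of $R$ is empty. Thus $u_i^\pm V/x_i\le\delta$, and so $0\le s_i\le z$. It also follows that

$$2\min(u_i^\pm,\alpha)\ge u_i^\pm\min\bigl(1,V/(x_iY)\bigr).$$

Therefore

$$|c\triangle h|=V-1+2d\alpha-2\sum_{i,\pm}\min(u_i^\pm,\alpha)\le\Phi+\frac d2(x-1),$$

where $\Phi=V-1-\sum_i\min(x_i-1,s_i/Y)$. It suffices to prove

$$\Phi\le\frac d2\,\Delta,\qquad\text{where }\Delta=z-(x-1).\tag{3}$$

We use $s\in[0,z]^d$ as the independent variable. Each such $s$ determines a unique $V>\max s_i$ with $V\prod_i(1-s_i/V)=1$, because the left side increases from $0$ to $\infty$. It then determines $x_i=(1-s_i/V)^{-1}$.

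Vary $s_i$ alone. For $j\ne i$, $x_j=1+s_j/(V-s_j)$ is a positive, nonincreasing, convex function of $V$. So is the product $y=\prod_{j\ne i}x_j$. Since $s_i=V-y$, it follows that $V$ is an increasing convex function of $s_i$. Moreover $x_i=V/y$ satisfies

$$\frac{dx_i}{dV}=\frac{1+\sum_{j\ne i}(x_j-1)}{\prod_{j\ne i}x_j}\le1.$$

Thus $V-x_i$ is nondecreasing in $s_i$, and every other $x_j$ is nonincreasing in $s_i$. Also $V\le x^d$, which is its value at $s=(z,\dots,z)$.

For $I\subset\{1,\dots,d\}$ let

$$\Phi_I(s)=V-1-\sum_{i\in I}(x_i-1)-\sum_{i\notin I}s_i/Y.$$

At the given point, $\Phi=\Phi_I$ for some $I$. Raise the variables $s_i$, $i\in I$, to $z$ one at a time. By the preceding paragraph $\Phi_I$ does not decrease. At the new point, $V\le x^d$ gives $x_i-1\ge x-1=s_i/Y$ for $i\in I$, so $\Phi_I\le\Phi_\emptyset$ there.

The function $\Phi_\emptyset$ is convex in each variable, so its maximum is attained at a vertex of $[0,z]^d$. At the origin it is zero.

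At a vertex with $j\ge1$ nonzero coordinates we have $V=w^j$, where $(w-1)w^{j-1}=z$ and $w\ge x$. Convexity of $k\mapsto w^k$ gives $\sum_{k=0}^{j-1}w^k\le\frac j2(1+w^{j-1})$. Hence

$$\Phi_\emptyset=w^j-1-j(x-1)\le\frac j2\,(\Delta+w-x).$$

Furthermore $w-1=z/w^{j-1}\le(x-1)x^{d-j}$. By convexity of $k\mapsto x^k$,

$$w-x\le(x-1)(x^{d-j}-1)\le\frac{d-j}{d-1}\,\Delta.$$

For integers $1\le j\le d$ we have $j(d-j)/(d-1)\le d-j$. This proves (3). □

Next we show that the factor $d$ is asymptotically exact. We use the multidimensional Szemerédi theorem of FURSTENBERG and KATZNELSON (1978) in the following form, where $[N]=\{1,\dots,N\}$ and the $\mathbf e_i$ are the unit vectors.

(FK) *For every $d\ge2$ and $\gamma>0$ there is $N$ such that every subset of $[N]^{d-1}$ with at least $\gamma N^{d-1}$ elements contains $u,\,u+j\mathbf e_1,\dots,u+j\mathbf e_{d-1}$ for some $u$ and some integer $j\ge1$.*

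For $d=2$ this is trivial, with $N=\lceil2/\gamma\rceil$.

**Theorem 3** *For every fixed $d\ge2$, $\ \lim_{m\to\infty}m\,e_d(m)=d\,\ell_d$.*

\<Proof\>

The upper bound follows from Theorem 2.

For closed rectangles $c_0\subset c_1\subset(0,1)^d$, call $c_1\setminus c_0$ an "empty frame" if it contains no sample point. The two rectangles then give the same answers. Any hypothesis errs by at least half the volume of the frame on one of them.

Fix integers $K\ge1$ and $q>4d/D_d(K)$, and put $v=D_d(K)-4d/q$. Let

$$r=q^{2d},\qquad p=\frac1{2(K+1)}.$$

Take $N$ from (FK) with $\gamma=p/r$, and put

$$L=\frac{dqr(N+1)^{2d-1}}p+1,\qquad n=(d-1)(N+1)L.\tag{4}$$

We prove the following fact.

(∗∗) *Every set $S$ of at most $Kq^n$ points has an empty frame of volume at least $2dv\,q^{-n}$.*

*Cells and types.* For a vector $s$ of nonnegative integers, a "cell of shape $s$" is a rectangle $\prod_i[j_iq^{-s_i},(j_i+1)q^{-s_i}]\subset[0,1]^d$ with integers $j_i$. Call the shape "small" if $\sum s_i=n$. A cell of small shape is "light" if its interior contains at most $K$ sample points.

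Let $z$ be uniformly distributed in $[0,1]^d$, and let $B_s$ be the almost surely unique cell of shape $s$ containing $z$. Among the $q^n$ cells of a small shape $s$, at most $Kq^n/(K+1)$ are not light. Hence

$$\Pr(B_s\text{ is light})\ge2p.\tag{5}$$

A "type" is a rectangle $Q=\prod_i[\alpha_i,\beta_i]\subset(0,1)^d$ whose endpoints are multiples of $1/q$ and satisfy

$$\beta_i-\alpha_i>2/q,\qquad\prod_i(\beta_i-\alpha_i-2/q)\ge v.$$

There are at most $r$ types.

Rescale a light cell to the unit cube. It contains an empty rectangle with sides $l_i$ and volume at least $D_d(K)$. In particular every $l_i>4/q$. Move each endpoint strictly inward to the next multiple of $1/q$. Since $\prod(l_i-4/q)\ge\prod l_i-4d/q$, the result is a type containing no sample point. Assign one such type to each light cell.

*A type recurs at most scales.* The "$i$-slabs" of a cell are the $q$ cells obtained by dividing its $i$th side equally. For a small shape $s$ and $1\le k\le s_i$, let $\mathcal E(s,i,k)$ be the following event:

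> $B_s$ is light, and some $i$-slab of $B_{s-k\mathbf e_i}$ contains no light cell with the same shape and type as $B_s$.

For $k>s_i$ let this event be empty. We claim that

$$\sum_{k\ge1}\Pr\mathcal E(s,i,k)\le qr.\tag{6}$$

This is the usual packing argument for porous sets. Fix $s$, $i$ and a type $Q$. Among the cells of shapes $s-k\mathbf e_i$, $0\le k\le s_i$, any two are nested or have disjoint interiors. Call such a cell "free" if it contains no light cell of shape $s$ and type $Q$. The maximal free cells have total volume at most $1$.

If $\mathcal E(s,i,k)$ occurs and $B_s$ has type $Q$, then $B_{s-k\mathbf e_i}$ is not free but has a free $i$-slab. That slab is a maximal free cell, and it determines $B_{s-k\mathbf e_i}$, whose volume is $q$ times larger. The cells that can occur as $B_{s-k\mathbf e_i}$ in this way therefore have volumes summing, over all $k$, to at most $q$. Summing over $Q$ proves (6).

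*One type in all directions.* We average over translations and dilations of the shapes, in the manner of VARNAVIDES (1959). Choose $a\in[L]^{d-1}$ and $\lambda\in[L]$ uniformly, independently of each other and of $z$. For $u\in[N]^{d-1}$, let $s(u)$ be the small shape whose first $d-1$ entries are $a+\lambda u$. Its last entry is nonnegative by (4).

By (5), the proportion of $u$ for which $B_{s(u)}$ is light has mean at least $2p$. It is therefore at least $p$ with probability at least $p$.

For fixed $u\in[N]^{d-1}$ and $j\in[N]$, the map $(a,\lambda)\mapsto(s(u),\lambda j)$ is injective, and at most $((N+1)L)^{d-1}$ shapes occur. By (6), for each $i$,

$$\Pr\mathcal E(s(u),i,\lambda j)\le\frac{(N+1)^{d-1}qr}{L}.$$

There are $dN^d$ triples $(u,j,i)$. By (4), the union of these events has probability less than $p$.

Fix $z,a,\lambda$ for which none of these events occurs and the light proportion is at least $p$. Some type $Q$ then occurs for a proportion at least $p/r$ of the $u$. Apply (FK) to this set, obtaining $u$ and $j$.

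Put $k=\lambda j$ and $t=s(u)-k\mathbf e_d$. Then $t+k\mathbf e_d=s(u)$ and $t+k\mathbf e_i=s(u+j\mathbf e_i)$ for $i<d$. In particular $t$ has nonnegative entries, and all the cells $B_{t+k\mathbf e_i}$ have type $Q$. Since none of the events occurs, the cell $C=B_t$ has this property:

> For every $i$, each $i$-slab of $C$ contains a light cell of shape $t+k\mathbf e_i$ and type $Q$.

*The frame.* Rescale $C$ to the unit cube, and write $Q=\prod_i[\alpha_i,\beta_i]$. Apply the property to the $i$-slabs over $[\alpha_i,\alpha_i+1/q]$ and $[\beta_i-1/q,\beta_i]$. These two intervals contain closed intervals $J_i^-$ and $J_i^+$, each of length $q^{-k}(\beta_i-\alpha_i)$, such that

$$\{y\in Q;\ y_i\in J_i^-\cup J_i^+\}$$

contains no sample point. Define

$$c_0=\prod_i[\max J_i^-,\min J_i^+],\qquad c_1=\prod_i[\min J_i^-,\max J_i^+].$$

Every point of $c_1\setminus c_0$ lies in one of the sets just described, so this is an empty frame.

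The $i$th side of $c_0$ has length at least $\beta_i-\alpha_i-2/q$. Hence the part of the frame lying directly over any one face of $c_0$ has volume at least $q^{-k}v$. These $2d$ parts are disjoint. Multiplying by the original volume $|C|=q^{k-n}$ proves (∗∗).

Finally let $S$ have at most $m$ points. As is standard for dispersion (see AISTLEITNER *et al.*, 2017), cut the cube into $\lceil m/(Kq^n)\rceil$ equal parallel slices. One slice has at most $Kq^n$ sample points in its interior. Applying (∗∗) there and halving the volume of the frame, we obtain

$$e_d(m)\ge\frac{dK\,\bigl(D_d(K)-4d/q\bigr)}{m+Kq^n}.\tag{7}$$

Let $m\to\infty$, then $q\to\infty$, and then $K\to\infty$. This gives $\liminf m\,e_d(m)\ge d\,\ell_d$. □

When $c=c_1$, the algorithm $\mathscr A_0$ misses the whole frame. So even with the best sample sets its asymptotic constant is $2d\,\ell_d$, exactly twice the optimum.

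## 4. The Inevitable Error for Guessing Rectangles in $[0,1]^2$

We now evaluate (7) for $d=2$. The lower bound on $\ell_2$ quoted in Section 1 is too weak for this. The proof therefore includes an auxiliary estimate, (∗∗∗), which gives the value of $\ell_2$ conjectured by KRITZINGER and WIART (2021).

**Theorem 4** *There is an absolute constant $C$ such that, for all sufficiently large $m$,*

$$\frac1m\left(2+\frac4{\sqrt5}-\frac C{\log\log m}\right)\le e_2(m)\le\frac1{m+1}\left(2+\frac4{\sqrt5}\right).$$

*The same bounds hold if the hypothesis is required to be a rectangle.*

\<Proof\>

Theorem 1 gives the upper bound in both settings, so only the lower bound on $e_2(m)$ remains. Put $\theta=5-2\sqrt5$, so that $1/\theta=1+2/\sqrt5$. We will prove the following.

(∗∗∗) *For $K\ge3$, $\quad KD_2(K)\ge\dfrac{\log K-4}{\theta\log K+4}$.*

We first check that this suffices. In (7) take $d=2$ and $q=K^2$, which is allowed for $K\ge9$. Then $r=K^8$, and we may take $N=4(K+1)r$. By (4), $L=O(K^{38})$ and $n=O(K^{47})$. For $K=\lfloor(\log m)^{1/50}\rfloor$ and large $m$, it follows that $Kq^n\le\sqrt m$. Now (7) and (∗∗∗) give $m\,e_2(m)\ge2/\theta-O(1/\log K)$, as required.

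*An elementary inequality.* Define $\rho$ and $\sigma$ by

$$3\rho-2\sigma=\theta,\qquad\rho\varphi^3-\sigma\varphi=2\log\varphi.$$

Then $\rho=0.2959\ldots$ and $\sigma=0.1799\ldots$, so $\sigma<\rho<2\sigma$. For $u,v\in(0,1]$ with $b=u+v-1>0$, put

$$F=b\log b-u\log u-v\log v.$$

Clearly $F\le2/\mathrm e<1$. We claim that

$$F\le(\rho-\sigma)\log\frac{uv}{b^2}+(2\sigma-\rho)\log\frac{uv}b.\tag{8}$$

The right side minus the left side is

$$G=(u+\sigma)\log u+(v+\sigma)\log v-(b+\rho)\log b.$$

The case $b=1$ is trivial. Fix $b<1$. By symmetry write $u=k(1-t)$ and $v=k(1+t)$, with $k=(1+b)/2$ and $0\le t\le(1-b)/(1+b)$. Then

$$\frac{dG}{dt}=\frac{2t}{1-t^2}\bigl(k\psi(t)-\sigma\bigr),\qquad \psi(t)=\frac{1-t^2}{2t}\log\frac{1+t}{1-t}=1-\sum_{j\ge1}\frac{2t^{2j}}{4j^2-1}.$$

Since $\psi$ decreases, the minimum of $G$ is at an endpoint. At the right endpoint $u=b$, $v=1$ and $G=(\sigma-\rho)\log b\ge0$. At $t=0$, $G$ equals

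$$g(b)=(1+b+2\sigma)\log\frac{1+b}2-(b+\rho)\log b.$$

Let $b_0=\varphi^{-3}$. Since $(1+b_0)/2=1/\varphi$ and $2/\varphi-3/\varphi^3=\theta$, the equations defining $\rho$ and $\sigma$ say that $g(b_0)=g'(b_0)=0$. Also $g(1)=0$, and

$$b^2(1+b)^2g''(b)=\rho-(1-2\rho)b-(1+2\sigma-\rho)b^2.$$

This polynomial decreases on $[0,1]$. It is positive at $1/4>b_0$ and negative at $1$. Hence $g$ is convex on $(0,b_1]$ and concave on $[b_1,1]$ for some $b_1>b_0$. It is nonnegative on the first interval by tangency at $b_0$, and on the second by its values at the endpoints. This proves (8).

*Pairs of points.* Let $S$ have at most $K$ points and dispersion $D$. Adding points does not increase $D$, and moving each coordinate by at most $\varepsilon$ changes $D$ by at most $4\varepsilon$. We may therefore assume that $S$ consists of $K$ points of $(0,1)^2$ with distinct abscissas and distinct ordinates. The right side of (∗∗∗) is less than $2$, so we may also assume $D\le2/K$. Put $\tau=1/K$.

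A "pair" consists of two sample points that are opposite corners of an empty rectangle. Let $W$ be their horizontal distance and $y_1<y_2$ their ordinates. Extend this rectangle downward and upward as far as it stays empty and inside the square. Let its vertical range become $[y_0,y_3]$, and put

$$B=y_2-y_1,\quad U=y_2-y_0,\quad V=y_3-y_1,\quad H=y_3-y_0.$$

Then $WH\le D$ and $U+V=H+B$. Associate to the pair the number $F$ with $u=U/H$, $v=V/H$ and $b=B/H$.

For $0\le s<t\le1$, order the sample points in the strip $[0,1]\times(s,t)$ from left to right. Two points are consecutive in this order exactly when they form a pair and $(s,t)$ lies in $\Omega=[y_0,y_1)\times(y_2,y_3]$. Direct integration gives

$$\iint_\Omega\frac{ds\,dt}{t-s}=HF,\qquad\iint_\Omega\frac{ds\,dt}{(t-s)^2}=\log\frac{uv}b.\tag{9}$$

A strip has at most as many consecutive pairs as points. For strips of height $\eta$, the values of $s$ for which a given point is in the strip have measure at most $\eta$. Hence (9) gives

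$$\sum_{B\ge\tau}\log\frac{uv}b\le K\int_\tau^1\frac{d\eta}\eta=K\log K.\tag{10}$$

Now fix a sample point and a side, left or right. Consider the pairs in which it is the lower point and its partner is on that side. Order them by increasing $W$. Their values $B$ decrease, and the value $V$ of each pair is at most the value $B$ of the preceding one. So their intervals $(B,V]\subset(0,1]$ are disjoint. The same holds for the intervals $(B,U]$ when the upper point and the side are fixed.

There are $4K$ such families. Integrating $1/\eta$ over their intervals gives

$$\sum_{B\ge\tau}\log\frac{uv}{b^2}=\sum_{B\ge\tau}\left(\log\frac UB+\log\frac VB\right)\le4K\log K.\tag{11}$$

If $B<\tau$ and $H\ge2\tau$, then $\tau$ belongs to $(B,U]$ or $(B,V]$. By disjointness there are at most $4K$ such pairs. Using $0\le F<1$, $WH\le D$, (8), (10) and (11), we obtain

$$\sum_{H\ge2\tau}WHF\le D\bigl(4K+(3\rho-2\sigma)K\log K\bigr)=KD\,(\theta\log K+4).\tag{12}$$

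On the other hand, in a strip of height $\eta$ the widths of the consecutive pairs sum to at least $1-2D/\eta$, because the two end gaps are empty. This also holds for a strip without points, since then $\eta\le D$. Integrating over strips of height at least $2\tau$ and using (9), we get

$$\sum_{H\ge2\tau}WHF\ge\int_{2\tau}^1(1-\eta)\left(1-\frac{2D}\eta\right)\frac{d\eta}\eta\ge\log\frac K2-1-\frac D\tau\ge\log K-4.$$

Together with (12), this proves (∗∗∗) and the theorem. □

## 5. Conclusion

For deterministic 1-stage algorithms, the inevitable error in guessing a rectangle in $[0,1]^2$ is $(2+4/\sqrt5+o(1))/m$, whether or not the hypothesis must be a rectangle. In each fixed dimension $d\ge2$, with unrestricted hypotheses, it is $(d\,\ell_d+o(1))/m$. With the known estimates of $\ell_d$, this determines the constant up to a factor $O(\log d)$.

The following questions remain.

1. For $d\ge3$, can the constant $d\,\ell_d$ be attained when the hypothesis must be a single rectangle? Theorem 2 uses a union of $d$ rectangles.
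2. How fast does $m\,e_2(m)$ approach its limit? Theorem 4 bounds the difference by $O(1/\log\log m)$.
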